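# BAYES FACTORS UNDER ARBITRARY EMBEDDED PRIORS WITH APPLICATION TO GOODNESS-OF-FIT TESTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regular parametric family is tested against the nonparametric alternative obtained by perturbing it with a random shape function. Under a tail condition on the prior of the parameter, the Bayes factor is consistent under the null hypothesis if and only if the shapes that can reproduce the true density have prior probability zero. No rate, entropy or smoothness condition is placed on the prior of the shape, and the limit law is found when consistency fails. The convergence is almost sure for all such priors exactly when the null model is a transformation family (for quantile perturbations) or an exponential family (for multiplicative perturbations).

*Key words and phrases.* Bayes factor, Bayesian nonparametrics, consistency, goodness-of-fit.

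## 1. Introduction

The consistency of the Bayes factor under a point null hypothesis was settled by Dass and Lee (2004) and by McVinish, Rousseau and Mengersen (2005, Theorem 3.1). It holds for every alternative prior that gives the null density probability zero. In practice the null hypothesis is a family $\{p_\theta:\theta\in\Theta\}$, $\Theta\subset\mathbb R^d$. With a prior density $\pi_0$ on $\Theta$ and a prior $\Pi$ on densities, the Bayes factor is

$$B_n=\frac{\int\prod_{i=1}^n p_\theta(Y_i)\,\pi_0(\theta)\,d\theta}{\int\prod_{i=1}^n p(Y_i)\,\Pi(dp)} .$$

The difficult question is whether $B_n\to\infty$ when the data come from a given $p_0=p_{\theta_0}$. The argument of Doob (1949) covers only almost every $\theta_0$, and the exceptions matter. McVinish *et al.* (2005) found that the test of the Beta family against mixtures of triangular distributions fails at the uniform density.

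Their Theorem 4.1 gives a sufficient condition: the nonparametric posterior contracts at a rate $\epsilon_n$, and the $L_1$ ball of radius $C\epsilon_n$ has prior probability $o(n^{-d/2})$. Conditions of the same kind appear in Rousseau (2007) and Ghosal, Lember and van der Vaart (2008). They have to be checked one prior at a time. Hairault, Robert and Rousseau (2022) prove consistency against strongly identifiable Dirichlet process mixtures, while Tokdar and Martin (2021) leave the consistency of their test of normality open.

Most proposed tests embed the null model in the alternative. They draw $\theta$ from a density $\pi_1$, independently draw a shape $g\ge0$ from a prior $\Lambda$, and use the density

$$p_{\theta,g}(x)=\frac{p_\theta(x)\,g(S_\theta x)}{c(\theta,g)}, \tag{1.1}$$

where $S_\theta$ is a change of variable and $c(\theta,g)$ is the normalising constant. There are two main cases.

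- **Quantile embedding.** $S_\theta$ is the distribution function $F_\theta$ of $p_\theta$ on an interval (Verdinelli and Wasserman, 1998; Berger and Guglielmi, 2001; Robert and Rousseau, 2004).
- **Tilting embedding.** $S_\theta$ is the identity (Lenk, 2003).

This paper extends the point null theorem to parametric null hypotheses with alternatives of the form (1.1) and arbitrary $\Lambda$. Section 2 shows, for any prior $\Pi$, that it suffices to bound the prior probability of Kolmogorov balls. Section 3 contains the main result, a necessary and sufficient condition for consistency together with the limit law of $B_n$. The nonparametric posterior need not even be Hellinger consistent. Section 4 determines the families for which the convergence is always almost sure, and settles the question of Tokdar and Martin under the null hypothesis.

## 2. Asymptotic properties of the marginal likelihood

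The sample space $\mathcal X\subset\mathbb R^m$ is open, and $\Theta$ is open and connected. Unless stated otherwise the observations are independent with law $P_0$ and density $p_0=p_{\theta_0}$. We write $\mathbb P_n$ for their empirical law, $h$ for the Hellinger distance and $C$ for a constant that may change from line to line. Put

$$R_n(p)=\prod_{i=1}^n\frac{p(Y_i)}{p_0(Y_i)},\qquad N_n=n^{d/2}\int R_n(p_\theta)\pi_0(\theta)\,d\theta,\qquad r(p)=\sup_{A}|P(A)-P_0(A)|,$$

where $A$ ranges over the lower orthants. Thus $r$ is the Kolmogorov distance to $P_0$. The null model is regular in the following sense.

**(N)** The densities $p_\theta$ are positive, and the family is differentiable in quadratic mean at $\theta_0$ with nonsingular information. Near $\theta_0$, $\log p_\theta$ is $C^2$ in $\theta$, with second derivatives dominated by a $P_0$-integrable function. Outside each neighbourhood of $\theta_0$, $r(p_\theta)$ is bounded away from zero. The probability density $\pi_0$ is continuous and $\pi_0(\theta_0)>0$.

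### 2.1. A general criterion

**Theorem 2.1.** *Assume (N) and let $\Pi$ be any prior on densities. As $\epsilon\to0$:*

*(i) If $\Pi(r\le\epsilon)=o(\epsilon^d)$, then $B_n\to\infty$ in probability.*

*(ii) If $\Pi(r\le\epsilon)=O(\epsilon^d|\log\epsilon|^{-\gamma})$ for some $\gamma>1$, then $B_n\to\infty$ almost surely.*

*(iii) If $B_n\to\infty$ in probability, then $\Pi\{h(p,p_0)\le\epsilon\}=o(\epsilon^d)$.*

The proof is a quantitative form of the weak neighbourhood argument that McVinish *et al.* (2005) use for a point null. Marin *et al.* (2014, Lemma 1) give a related bound for the marginal density of a summary statistic.

Orthants form a Vapnik–Chervonenkis class, so $C_0=\sup_n\sqrt n\,E_0\,r(\mathbb P_n)$ is finite. Let $A_n(t)=\{\sqrt n\,r(\mathbb P_n)\le t\}$. The bounded differences inequality gives

$$P_0\{A_n(C_0+u)^c\}\le e^{-2u^2}. \tag{2.1}$$

**Lemma 2.2.** *For every density $p$ and every $t>0$,*

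$$E_0[R_n(p)1_{A_n(t)}]\le \exp\{-2(\sqrt n\,r(p)-t)_+^2\}\le e^{2t^2-nr(p)^2}. \tag{2.2}$$

*For every finite measure $\Pi$ and every $\eta>0$,*

$$\limsup_n P_0\Big\{n^{d/2}\!\int R_n\,d\Pi>\eta\Big\}\le\frac{C_0}{t}+\frac{\Gamma(1+d/2)\,e^{2t^2}}{\eta}\limsup_{\epsilon\to0}\frac{\Pi(r\le\epsilon)}{\epsilon^d}. \tag{2.3}$$

*Proof.* The left side of (2.2) is $P^n\{A_n(t)\}$. Fix an orthant $A$. On $A_n(t)$, $\mathbb P_n(A)$ deviates from $P(A)$ in a fixed direction by at least $|P(A)-P_0(A)|-t/\sqrt n$. Apply Hoeffding's inequality and optimise over $A$. The second inequality follows from $a^2\le2(a-t)_+^2+2t^2$ for $a\ge0$. Finally,

$$\int e^{-nr^2}d\Pi=\int_0^\infty\Pi(r\le v/\sqrt n)\,2ve^{-v^2}dv, \tag{2.4}$$

and (2.3) follows from Markov's inequality and the reverse Fatou lemma. □

*Proof of Theorem 2.1.* We first check that

$$N_n=O_P(1),\qquad \liminf_n N_n>0\quad\text{almost surely}. \tag{2.5}$$

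By (N), $r(p_\theta)\ge c\min(|\theta-\theta_0|,1)$ for some $c>0$, so (2.3) gives the first statement. For the second, apply Jensen's inequality to the average of $R_n(p_\theta)$ over $|\theta-\theta_0|\le n^{-1/2}$. The linear term of $\log R_n(p_\theta)$ averages to zero, and the remainder is bounded by the strong law.

Part (i) follows from (2.3) and (2.5).

For (ii), put $n_j=2^j$ and $t_j=C_0+\sqrt{\log j}$. By (2.1), almost surely $A_{n_j}(t_j)$ holds for all large $j$. The process $1_{A_{n_j}(t_j)}\int R_n\,d\Pi$, $n\ge n_j$, is a nonnegative martingale. By (2.2) its mean is at most

$$\int_0^\infty\Pi\Big(r\le\frac{t_j+v}{\sqrt{n_j}}\Big)4ve^{-2v^2}dv=O\big(n_j^{-d/2}\,t_j^d\,j^{-\gamma}\big),$$

as one sees by splitting the integral at $v=n_j^{1/4}$. By the maximal inequality, the process ever exceeds $\eta n_j^{-d/2}$ with probability $O(t_j^dj^{-\gamma})$. This is summable for every $\eta>0$. Hence $n^{d/2}\int R_n\,d\Pi\to0$ almost surely, and (2.5) gives (ii).

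For (iii), let $H_n=\{h(p,p_0)\le1/(4\sqrt n)\}$. For $p\in H_n$, the probabilities of any event under $P^n$ and $P_0^n$ differ by at most $\sqrt n\,h(p,p_0)\le1/4$. The same then holds for the average of $P^n$ over $H_n$. The likelihood ratio of this average therefore exceeds $1/2$ with $P_0$-probability at least $1/2$. On that event $B_n^{-1}\ge n^{d/2}\Pi(H_n)/(2N_n)$. Thus $n^{d/2}\Pi(H_n)\to0$. □

REMARK: If sets $\mathcal A_n$ have posterior probability tending to one, (2.2) shows that $\int_{\mathcal A_n}e^{-nr^2}d\Pi=o(n^{-d/2})$ is sufficient. Dropping the exponential factor gives the condition of McVinish *et al.* (2005, Theorem 4.1).

REMARK: The Hellinger distance cannot replace $r$ in (i), as a construction in the manner of Barron, Schervish and Wasserman (1999) shows. Cut $\mathcal X$ into $8^{3j}$ cells of equal $P_0$-probability. In each cell, multiply $p_0$ by $1/2$ on one half and by $3/2$ on the other, in independent random order. Give this prior weight $2^{-j}$. All these densities are at the same Hellinger distance from $p_0$. Their average likelihood ratio equals one when the observations lie in distinct cells, so $B_{8^j}\to0$ in probability.

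### 2.2. Mixtures of triangular distributions

A Type I mixture of order $k$ is a density $\sum_{i=0}^kw_ih_i$ on $(0,1)$, where $h_i$ is the triangular density with mode $i/k$ and support $[(i-1)/k,(i+1)/k]\cap[0,1]$. We take the weights uniform on the simplex, with $\pi(k)>0$ for all $k\ge1$ and $\sum k^{d+1}\pi(k)<\infty$.

**Corollary 2.3.** *Assume (N) and $\inf p_0>0$. If $p_0$ is not a Type I mixture of order $k\le d$, then $B_n\to\infty$ almost surely. Otherwise $B_n$ does not tend to infinity in probability.*

*Proof.* Take two mixtures of order $k$ within Kolmogorov distance $2\epsilon$. Their difference is linear on each cell, and its integral over each half cell is at most $4\epsilon$ in modulus. Their weights therefore differ by at most $16\epsilon$. For $k>d$, any $d+1$ weights have a joint density bounded by $k^{d+1}$. The mixtures with $k\le d$ form a compact set. If it does not contain $p_0$, then $\Pi(r\le\epsilon)=O(\epsilon^{d+1})$ and Theorem 2.1(ii) applies. If it does, the Hellinger ball of radius $\epsilon$ has probability at least $c\epsilon^k\ge c\epsilon^d$ and Theorem 2.1(iii) applies. □

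So what matters is the order of $p_0$ as a mixture, and not merely whether it is a finite mixture.

## 3. Goodness-of-Fit Testing - Embedded alternatives

Let $S_\theta$ be a diffeomorphism of $\mathcal X$ onto an open set $\mathcal U$, and let $p_\theta(x)$ and $S_\theta x$ be $C^\infty$ in $(\theta,x)$. The prior $\Lambda$ is any probability on functions $g:\mathcal U\to[0,\infty)$ for which $(g,u)\mapsto g(u)$ is measurable. We complete $\Lambda$, so that the projections used below are measurable. If $c(\theta,g)\in\{0,\infty\}$ we put $p_{\theta,g}=0$; conditioning the prior to exclude such pairs would multiply $B_n$ by a constant. Write $r(\theta,g)=r(p_{\theta,g})$.

The equality $p_{\theta,g}=p_0$ holds exactly when $g$ is almost everywhere a positive multiple of

$$g_\theta=(p_0/p_\theta)\circ S_\theta^{-1}.$$

We make two assumptions, discussed in Section 3.2.

**(E1)** The shapes $g_\theta$ are pairwise non-proportional, and $a'\partial_\theta\log g_\theta$ is non-constant for every $\theta$ and every $a\neq0$.

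**(E2)** The probability density $\pi_1$ is continuous and, with $K$ ranging over compact subsets of $\Theta$,
$$\inf_K\ \limsup_{\epsilon\to0}\ \epsilon^{-d}\,(\pi_1\otimes\Lambda)\{\theta\notin K,\ r(\theta,g)\le\epsilon\}=0 .$$

Condition (E1) does not involve the priors. Condition (E2) holds for every $\Lambda$ if $\pi_1$ has compact support or decays fast enough. Define a measure on $\Theta$ by

$$\nu(A)=\Lambda\{g:\ g\propto g_\theta\text{ for some }\theta\in A\}.$$

Call $\theta$ *regular* if $t\mapsto p_{\theta+t,g_\theta}$ is differentiable in quadratic mean at $t=0$. In that case let $s_\theta$ be the score and $J_\theta=E_0s_\theta s_\theta'$. Since $g_{\theta_0}=1$, the point $\theta_0$ is regular. Let $W$ be the centred Gaussian process on $L_2(P_0)$ with $E\,W(f)W(f^*)=E_0ff^*$, and put

$$\chi^2_\theta=W(s_\theta)'J_\theta^{-1}W(s_\theta).$$

We take a version of $W(s_\theta)$ that is measurable in $\theta$. The matrix $J_\theta$ is shown below to be invertible.

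### 3.1. The Bayes factor under the null hypothesis

**Theorem 3.1.** *Assume (N), (E1) and (E2).*

*(i) If $\nu\{\pi_1>0\}=0$, then $B_n\to\infty$ in probability.*

*(ii) If $\nu$-almost every $\theta$ is regular, then $B_n^{-1}$ converges in distribution to the finite random variable*

$$L=\int\frac{\pi_1(\theta)}{\pi_0(\theta_0)}\Big(\frac{\det J_{\theta_0}}{\det J_\theta}\Big)^{1/2}\exp\Big(\frac{\chi^2_\theta-\chi^2_{\theta_0}}2\Big)\,\nu(d\theta). \tag{3.1}$$

*In particular, $B_n\to\infty$ in probability if and only if $\nu\{\pi_1>0\}=0$.*

*(iii) Let $\pi_1$ have compact support $K$, and put $\delta_K(g)=\inf_{\theta\in K}r(\theta,g)$. Then*
$$B_n^{-1}=O_P\Big(\int e^{-n\delta_K(g)^2/2}\Lambda(dg)\Big).$$
*If $\int|\log\delta_K|^\gamma d\Lambda<\infty$ for some $\gamma>1$, then $B_n\to\infty$ almost surely.*

The key point is that, however irregular $g$ may be, only a small set of values of $\theta$ can bring $p_{\theta,g}$ close to $p_0$.

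**Lemma 3.2.** *Assume (E1). For each compact $K\subset\Theta$ there is a constant $C$ such that, for all $g$ and all $\theta,\tau\in K$,*

$$|\theta-\tau|\le C\{r(\theta,g)+r(\tau,g)\}. \tag{3.2}$$

*Moreover, $\delta_K(g)=0$ if and only if $g\propto g_\tau$ for some $\tau\in K$.*

The proof is in Appendix 1.

*Proof of Theorem 3.1.* For a function $\pi\ge0$ put
$$X_n(\pi)=n^{d/2}\iint R_n(p_{\theta,g})\,\pi(\theta)\,d\theta\,\Lambda(dg),$$
so that $B_n^{-1}=X_n(\pi_1)/N_n$. First let $\pi\le\pi_1$ be continuous with compact support $K$. By (3.2), the set $\{\theta\in K:r(\theta,g)\le\epsilon\}$ has diameter at most $2C\epsilon$. It is empty if $\delta_K(g)>\epsilon$. Hence

$$\int\pi(\theta)1\{r(\theta,g)\le\epsilon\}\,d\theta\le C\epsilon^d\,1\{\delta_K(g)\le\epsilon\}. \tag{3.3}$$

By (3.3) and the identity (2.4),
$$n^{d/2}\!\int\pi(\theta)e^{-nr(\theta,g)^2}d\theta\le e^{-n\delta_K(g)^2/2}\,n^{d/2}\!\int\pi(\theta)e^{-nr(\theta,g)^2/2}d\theta\le Ce^{-n\delta_K(g)^2/2}.$$
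With (2.2) and (2.5) this gives the rate in (iii). The almost sure statement follows from (3.3), Markov's inequality and Theorem 2.1(ii). We turn to (i) and (ii).

*Shapes with $\delta_K(g)>0$.* By (3.3), these give the ball $\{r\le\epsilon\}$ mass at most $C\epsilon^d\Lambda(0<\delta_K\le\epsilon)$, which is $o(\epsilon^d)$. By (2.3) their contribution to $X_n(\pi)$ is $o_P(1)$.

*Shapes with $\delta_K(g)=0$.* By Lemma 3.2 and Fubini's theorem, their contribution is almost surely

$$\int_K\int Z_n(\tau,z)\,\pi(\tau+z/\sqrt n)\,dz\,\nu(d\tau),\qquad Z_n(\tau,z)=R_n(p_{\tau+z/\sqrt n,\,g_\tau}). \tag{3.4}$$

Since $r(\tau,g_\tau)=0$, (3.2) and (2.2) give, whenever $\tau+z/\sqrt n\in K$,

$$E_0[Z_n(\tau,z)1_{A_n(t)}]\le e^{2t^2-|z|^2/C^2}. \tag{3.5}$$

Under the hypothesis of (i), $\pi(\tau+z/\sqrt n)\to0$ for $\nu$-almost every $\tau$. Then (3.4) is $o_P(1)$ by (3.5) and dominated convergence.

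Now assume the hypothesis of (ii). If $\tau$ is regular and $a'J_\tau a=0$, then $r(\tau+ta,g_\tau)=o(t)$, and (3.2) on a neighbourhood of $\tau$ forces $a=0$. So $J_\tau$ is invertible. Differentiability in quadratic mean implies that $E_0s_\tau=0$ and
$$\log Z_n(\tau,z)=n^{-1/2}\sum_iz's_\tau(Y_i)-z'J_\tau z/2+o_P(1)$$
(van der Vaart, 1998, Theorem 7.2). Thus the finite-dimensional laws of $Z_n$ converge to those of
$$Z(\tau,z)=\exp\{z'W(s_\tau)-z'J_\tau z/2\}.$$

We pass to the integrals by truncation, as in Cremers and Kadelka (1986). By (3.5), the variables (3.4) are tight, and the range $|z|>M$ is uniformly negligible in probability as $M\to\infty$. On $|z|\le M$ we may replace $\pi(\tau+z/\sqrt n)$ by $\pi(\tau)$, because $E_0Z_n\le1$. Since $EZ=1$,
$$\limsup_nE_0(Z_n-b)_+\le1-E\min(Z,b)=E(Z-b)_+ .$$
Replacing $Z_n$ by $\min(Z_n,b)$ therefore changes the integral by an amount whose limiting mean vanishes as $b\to\infty$. The truncated integrals are bounded, and all their moments converge by Fubini's theorem and bounded convergence. Letting $b\to\infty$ and then $M\to\infty$ gives, in distribution,

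$$X_n(\pi)\longrightarrow\iint Z(\tau,z)\pi(\tau)\,dz\,\nu(d\tau)=c_d\int\frac{\pi(\tau)\,e^{\chi^2_\tau/2}}{(\det J_\tau)^{1/2}}\,\nu(d\tau), \tag{3.6}$$

where $c_d=\int e^{-|z|^2/2}dz$.

*The tail of $\pi_1$.* Let $\pi$ increase to $\pi_1$, with $\pi=\pi_1$ on compact sets exhausting $\Theta$. By (E2) and (2.3), $X_n(\pi_1-\pi)$ is eventually tight, and $\limsup_nP_0\{X_n(\pi_1-\pi)>\eta\}\to0$ for every $\eta>0$. With (2.5) this proves (i). It also proves (3.6) for $\pi_1$, with a finite limit.

Finally, $N_n$ is the quantity $X_n(\pi_0)$ for the prior concentrated on $g=1$. For that prior $\nu$ is the unit mass at $\theta_0$, and (E2) follows from (N). The moment argument also applies to mixed moments, so $X_n(\pi_1)$ and $N_n$ converge jointly. Taking the ratio gives (3.1). □

### 3.2. Checking the conditions

For the quantile embedding write $Q_\theta=F_\theta^{-1}$ and $V_\theta=\partial_\theta F_\theta/p_\theta$, and let $G$ be the distribution function of the normalised $g$. Then $g_\theta$ has distribution function $G_\theta=F_{\theta_0}\circ Q_\theta$, and

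$$r(\theta,g)=\|G-G_\theta\|_\infty. \tag{3.7}$$

*Condition (E1).* For the tilting embedding, it says that the family is identifiable and that no non-trivial combination of its scores is constant. For the quantile embedding, it holds if the family is identifiable, the components of $V_\theta$ are linearly independent, and $p_0V_\theta$ tends to zero along some sequence at each end of $\mathcal X$. Indeed $\partial_\theta G_\theta=-(p_0V_\theta)\circ Q_\theta$. If $a'\partial_\theta\log g_\theta=c$, then $a'\partial_\theta G_\theta=cG_\theta+c_1$, and the two ends force $c=c_1=0$.

*Condition (E2).* Let compact sets $K_j$ exhaust $\Theta$, with constants $C_j$ in (3.2). Then (E2) holds for every $\Lambda$ if $\sum_jC_j^d\sup_{K_j\setminus K_{j-1}}\pi_1<\infty$.

For a location-scale family on $\mathbb R$ with the quantile embedding, it is enough that $\sigma\pi_1(\mu,\sigma)$ be bounded. Suppose $(\mu,\sigma)$ and $(\mu_*,\sigma_*)$ both satisfy $r\le\epsilon$ for the same $g$. By (3.7), $|F_{\theta_0}(\mu+\sigma y)-F_{\theta_0}(\mu_*+\sigma_*y)|\le2\epsilon$ for all $y$. Taking $\mu_*+\sigma_*y\in\{0,1\}$ gives, for small $\epsilon$,
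$$|\sigma/\sigma_*-1|+|\mu-\mu_*\sigma/\sigma_*|\le C\epsilon .$$
So for $\epsilon\le\epsilon_0$ the set $\{\theta:r(\theta,g)\le\epsilon\}$ is relatively compact and has $\pi_1$-probability at most $C\epsilon^2$. The upper limit in (E2) is at most $C$ times the $\Lambda$-probability that this set, for $\epsilon=\epsilon_0$, is not contained in $K$. That probability tends to zero as $K$ increases.

*The condition $\nu=0$.* A smooth image of $\Theta$ in $\mathbb R^{d+1}$ is Lebesgue null. Hence $\nu=0$ for every $\theta_0$ if some $d+1$ contrasts $\int\phi_j\log g$, with $\phi_j\in C_c(\mathcal U)$ and $\int\phi_j=0$, have a joint density under $\Lambda$. This covers all continuous Gaussian process priors of infinite rank on $\log g$, and their scale mixtures.

*Pólya trees.* In the quantile embedding, let $G$ be a dyadic Pólya tree with Beta$(a_j,a_j)$ splits at level $j$ and $\sum a_j^{-1}<\infty$. Choose $d+1$ levels with $a_j\ge1$. At each, choose a cell to be split that has $G_\theta$-probability at least $2^{-j}$. The event $\|G-G_\theta\|_\infty\le\epsilon$ confines these $d+1$ independent splits to intervals of length $O(\epsilon)$, uniformly in $\theta$. Theorem 2.1(ii) then gives $B_n\to\infty$ almost surely for every proper $\pi_1$, under (N) alone.

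### 3.3. The Bayes factor under the alternative

The usual argument requires the true density to lie in the Kullback–Leibler support of the prior. For the quantile embedding no density is needed.

**Theorem 3.3.** *In the quantile embedding, let $\pi_0\le C\pi_1$ and let $\Lambda$ be carried by probability densities. Assume that $\Lambda\{g\ge e^{-\eta}f\text{ on }(0,1)\}>0$ for every $\eta>0$ and every positive continuous density $f$ on $[0,1]$. Let the data have any distribution function $F_*$ on $\mathcal X$ with $\inf_\theta\|F_*-F_\theta\|_\infty=2\rho>0$. Then for some $c>0$, almost surely for large $n$, the numerator of $B_n$ is at most $e^{-cn}$ times its denominator.*

*Proof.* Consider the laws on $[0,1]$ at Kolmogorov distance at least $\rho$ from the uniform law. Their weak closure is compact and does not contain the uniform law. For each $\lambda$ in this closure there is a positive continuous density $f$ with $\int\log f\,d\lambda>0$: take $f=1+t\phi$ with $\int_0^1\phi(u)\,du=0<\int\phi\,d\lambda$ and $t$ small. By compactness there are $f_1,\dots,f_k$ and $c>0$ with $\max_j\int\log f_j\,d\lambda\ge3c$ for all such $\lambda$.

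By the Glivenko–Cantelli theorem, eventually the empirical law of the $F_\theta(Y_i)$ is such a $\lambda$ for all $\theta$ simultaneously. Therefore
$$\int\prod_ig(F_\theta(Y_i))\,\Lambda(dg)\ge e^{2cn}\min_j\Lambda\{g\ge e^{-c}f_j\}.$$
Multiply by $\pi_1(\theta)\prod_ip_\theta(Y_i)$ and integrate. □

## 4. Goodness-of-Fit Testing - Almost sure consistency

For a point null the convergence is always almost sure. For a parametric null this depends on the family. Define

$$\mathcal V_\theta=\begin{cases}\operatorname{span}\{\partial_{\theta_j}F_\theta/p_\theta:\ j\le d\}&\text{for the quantile embedding,}\\ \operatorname{span}\{1,\ \partial_{\theta_j}\log p_\theta:\ j\le d\}&\text{for the tilting embedding.}\end{cases}$$

In the tilting case, $\mathcal V_\theta$ is independent of $\theta$ exactly when the model is an exponential family with a $d$-dimensional statistic. In the quantile case, independence of $\theta$ means that the model is generated by the flows of a fixed $d$-dimensional space of vector fields on $\mathcal X$. We then call it a *transformation family*. Location-scale families are examples. For $d=1$ this is the condition of Lindley (1958) for a fiducial distribution to be a posterior distribution.

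### 4.1. A characterisation

**Theorem 4.1.** *Consider the quantile or the tilting embedding. Assume (N) and (E1), and that every $\theta$ is regular. The following are equivalent.*

*(a) $B_n\to\infty$ almost surely for every continuous compactly supported $\pi_1$ and every $\Lambda$ with $\nu=0$.*

*(b) $\mathcal V_\theta$ does not depend on $\theta$.*

*If (b) fails, there are priors as in (a) for which $B_n\to\infty$ in probability but $\liminf B_n=0$ almost surely.*

*Proof.* **Suppose (b) fails.** In the quantile case, $p_{\theta+t,g_\theta}$ has distribution function $F_{\theta_0}\circ Q_\theta\circ F_{\theta+t}$. Differentiating at $t=0$ gives $\int_{y\le x}s_\theta\,dP_0=p_0(x)V_\theta(x)$. In the tilting case $p_{\theta+t,g_\theta}\propto p_0p_{\theta+t}/p_\theta$, so $s_\theta-\partial_\theta\log p_\theta$ is constant. In both cases the span of $s_\theta$ determines $\mathcal V_\theta$.

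Hence for some $\tau$ the scores $s_\tau$ and $s_{\theta_0}$ span different $d$-dimensional spaces. Then $\chi^2_\tau-\chi^2_{\theta_0}$ is a non-zero quadratic form of trace zero in a standard Gaussian vector, so it is unbounded above.

Choose $\pi_1$ with $\pi_1(\tau)>0$, and let $D_n(g)$ be the value of $B_n^{-1}$ when $\Lambda$ is concentrated on $g$. By Theorem 3.1(ii), $D_n(g_\tau)$ has an unbounded limit law. Thus $\{\limsup D_n(g_\tau)\ge b\}$ has positive probability for every $b$. This event is invariant under finite permutations of the data. By the Hewitt–Savage law, $\limsup D_n(g_\tau)=\infty$ almost surely. We can therefore choose $m_j$ such that

$$P_0\Big\{\max_{j\le n\le m_j}D_n(g)>4^j\Big\}>1-2^{-j} \tag{4.1}$$

holds for $g=g_\tau$.

Let $E$ be a small ball around a fixed point of $\mathcal U$, and let $g^E=g_\tau1_{E^c}$. Since $c(\theta,g^E)\le c(\theta,g_\tau)$,
$$R_n(p_{\theta,g^E})\ge R_n(p_{\theta,g_\tau})\,1\{S_\theta Y_i\notin E\text{ for all }i\le n\}.$$
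As $E$ shrinks, almost surely the indicator increases to one for almost every $\theta$. Hence $\liminf_ED_n(g^E)\ge D_n(g_\tau)$, and (4.1) holds for some $g^{E_j}$.

Let $\Lambda$ give weight $2^{-j}$ to $g^{E_j}$. Each $g^{E_j}$ vanishes on a ball while every $g_\theta$ is positive, so $\nu=0$. By Theorem 3.1(i), $B_n\to\infty$ in probability. But $B_n^{-1}\ge2^{-j}D_n(g^{E_j})$, so (4.1) and the Borel–Cantelli lemma give $\liminf B_n=0$ almost surely.

**Suppose (b) holds.** The tilting case is treated in Appendix 2. In the quantile case let $\mathcal V$ be the common space, which has dimension $d$ by (N). For $v\in\mathcal V$ define $a_v(\theta)\in\mathbb R^d$ by $-a_v(\theta)'V_\theta=v$. It is linear and bijective in $v$. It is smooth in $\theta$, as is seen by evaluating at $d$ suitable points.

Let $K$ be a compact neighbourhood of $\operatorname{supp}\pi_1\cup\{\theta_0\}$. For small $v$, the time-one map $\Phi_v$ of the equation $\dot\theta=a_v(\theta)$ is defined on $K$ and has inverse $\Phi_{-v}$. By the inverse function theorem, $v\mapsto\Phi_v(\theta_0)$ is a local diffeomorphism at zero.

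Along a solution $\theta(t)$, the point $x(t)=Q_{\theta(t)}(u)$ satisfies $\dot x=v(x)$. By uniqueness for this equation, the diffeomorphism $\varphi_v=Q_{\Phi_v\theta}\circ F_\theta$ of $\mathcal X$ does not depend on $\theta$. Hence, for all $g$,

$$p_{\Phi_v\theta,\,g}(\varphi_vx)\,\varphi_v'(x)=p_{\theta,g}(x). \tag{4.2}$$

Take a ball $O\subset K$ around $\theta_0$ that consists of points $\Phi_v\theta_0$, with $\pi_0$ bounded below on a neighbourhood $O^*$ of its closure. Let $\tilde B_n$ be the Bayes factor with $\pi_0$ and $\pi_1$ replaced by the uniform densities on $O$ and $K$.

If $\theta\in K$ and $p_{\theta,g}=p_{\Phi_v\theta_0}$, then $p_{\Phi_{-v}\theta,g}=p_0$ by (4.2). Such $g$ form a $\Lambda$-null set. Since the infinite sample determines its distribution, the two marginal laws of $(Y_1,Y_2,\dots)$ are mutually singular. For mutually singular laws, the ratio of the $n$-dimensional densities tends to infinity almost surely under the law in the numerator. So $\tilde B_n\to\infty$ almost surely under $P_\theta$ for almost every $\theta\in O$.

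Choose such a point $\theta=\Phi_v\theta_0$, with $v$ so small that $\Phi_v(\operatorname{supp}\pi_1)\subset K$ and $\Phi_{-v}(O)\subset O^*$. Under $P_0$ the $\varphi_v(Y_i)$ have law $P_\theta$. By (4.2) and a change of the parameter in both integrals,
$$\tilde B_n(\varphi_vY_1,\dots,\varphi_vY_n)\le C\,B_n(Y_1,\dots,Y_n).$$
The left side tends to infinity almost surely. □

REMARK: The first part of the proof also shows that (E2) cannot be dropped from Theorem 3.1. Consider a location-scale family with the quantile embedding, and let $\tau=(\mu_*,\sigma_*)$. Then $p_{\theta,g_\tau}$ is the density of $\mu+\sigma(Y_1-\mu_*)/\sigma_*$, and (3.1) gives $D_n(g_\tau)\to\sigma_*\pi_1(\tau)/\{\sigma_0\pi_0(\theta_0)\}$. If $\sigma\pi_1$ is unbounded, choose $\tau_j$ for which this limit exceeds $4^j$ and remove small balls as above. This gives $\nu=0$ and $B_n\to0$ along a subsequence. So, for continuous proper $\pi_1$, boundedness of $\sigma\pi_1$ is necessary and sufficient for consistency under all $\Lambda$ with $\nu=0$.

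### 4.2. The Beta family

The Beta family is exponential, so (a) holds for the tilting embedding. Appendix 3 shows that its quantile embedding satisfies the assumptions of Theorem 4.1 but not (b). For the logistic location family the two conclusions are exchanged.

Now place the Type I prior of Section 2.2 on $g$ in the quantile embedding of the Beta family, and let $\pi_0=\pi_1$ be any positive continuous density. If $\theta=(a,b)$, then $g_\theta(u)$ is of order $u^{a_0/a-1}$ at $0$ and $(1-u)^{b_0/b-1}$ at $1$. A Type I mixture is almost surely non-constant with positive limits at both ends, so $\nu=0$.

To check (E2), note that the orders $k\ge2$ give $\|G-G_\theta\|_\infty\le\epsilon$ probability $O(\epsilon^2)$ uniformly in $\theta$, as in Corollary 2.3. For $k=1$ we have $p_{\theta,g}\le2p_\theta$. Beta laws have only discrete limit points as $\theta$ leaves compact sets, so in this case $r$ is bounded below outside a compact set.

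The same fact shows that the family is closed in Kolmogorov distance. By Theorems 3.1 and 3.3, **this Bayes factor is consistent at every probability distribution on $(0,1)$**. In particular, embedding removes the failure at the uniform density.

### 4.3. Invariant improper priors

Let $\theta=(\mu,\sigma)$, where $\mu\in\mathbb R^m$ and $\sigma$ is lower triangular with positive diagonal. Let $Y_i=\mu+\sigma U_i$. Under the null hypothesis the $U_i$ are standard normal. Under the alternative they have an absolutely continuous law $G$ drawn from a prior $\Lambda$. Both hypotheses use the right Haar measure for $\theta$.

Here it is enough to combine Doob's argument with the known invariance of $B_n$ (Berger, Pericchi and Varshavsky, 1998; Hendriksen, de Heide and Grünwald, 2021).

**Proposition 4.2.** *Suppose both marginal densities are finite almost everywhere for some sample size $n_0$, and $G$ is almost surely not normal. Then $B_n\to\infty$ almost surely under every nondegenerate normal law. This applies to the test of Tokdar and Martin (2021) in every dimension.*

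*Proof.* Multiply the two marginal measures of the infinite sample by a common positive function of $Y_1,\dots,Y_{n_0}$ that makes both finite. They are mutually singular, and their density ratio is $B_n$ for $n\ge n_0$. So $B_n\to\infty$ almost surely under $P_\theta$ for almost every $\theta$. A group element applied to the data multiplies both marginal densities by the same factor. The law of the sequence $(B_n)$ is therefore the same for every $\theta$.

For the prior of Tokdar and Martin, the marginal densities are finite with $n_0=m+1$ by their Theorems 3 and 4 (arXiv version). Stick-breaking gives $G=w\mathcal N_\xi+(1-w)G^*$ with $0<w<1$. The parameter $\xi$ of the normal law $\mathcal N_\xi$ is non-atomic and independent of $(w,G^*)$. If two values $\xi\ne\xi^*$ both made $G$ normal, then $w(\mathcal N_\xi-\mathcal N_{\xi^*})$ would be a difference of two normal laws. This contradicts the linear independence of distinct normal densities. So $G$ is almost surely not normal. □

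## 5. Discussion

The marginal likelihood of a regular null model carries a factor $n^{-d/2}$, and the Bayes factor fails when the alternative carries no smaller factor. Lemma 3.2 shows that an embedded alternative carries the factor $n^{-d/2}$ uniformly over all shapes. What remains is the prior probability that the shape is close to one of the $g_\theta$, and this tends to zero by countable additivity. This is why no contraction rate is needed.

The null model was assumed regular throughout, and singular models such as overfitted mixtures are not covered. For priors that are not embedded, Theorem 2.1 gives one necessary and one sufficient condition, and they do not coincide in general. Under the priors constructed in Theorem 4.1, an experimenter who may stop at any time obtains arbitrarily strong evidence against a true null hypothesis. The logarithmic moment condition in Theorem 3.1(iii) excludes this.

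## 6. Appendix

### 6.1. Appendix 1: Proof of Lemma 3.2

For $\phi\in C_c^\infty(\mathcal U)$ put $\phi^\theta(x)=\phi(S_\theta x)\,|\det DS_\theta(x)|/p_\theta(x)$. If $0<c(\theta,g)<\infty$, a change of variable gives
$$\int\phi^\theta p_{\theta,g}=c(\theta,g)^{-1}\!\int\phi g,\qquad \int\phi^\theta p_0=\int\phi g_\theta .$$
For $\theta\in K$, the functions $\phi^\theta$ have a common compact support and uniformly bounded derivatives. Integrating by parts once in each coordinate gives

$$\Big|c(\theta,g)^{-1}\!\int\phi g-\int\phi g_\theta\Big|\le C_\phi\,r(\theta,g),\qquad\theta\in K. \tag{6.1}$$

Fix a non-zero $\phi_0\ge0$ in $C_c^\infty(\mathcal U)$ and put $H_\phi(\theta)=\int\phi g_\theta/\int\phi_0g_\theta$. By (E1), for each $\theta$ and each unit vector $a$ there is a $\phi$ with $a'\nabla H_\phi(\theta)\ne0$. By compactness, finitely many $H_\phi$ form a smooth map $H$ with $|DH(\theta)a|\ge c|a|$ on $K$. Then, for some $\rho>0$,

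$$|\theta-\tau|\le C|H(\theta)-H(\tau)| \tag{6.2}$$

for $\theta,\tau\in K$ with $|\theta-\tau|<\rho$. The remaining pairs form a compact set, and by (E1) each is separated by some $H_\phi$. After finitely many more coordinates are added to $H$, (6.2) holds on all of $K\times K$.

The integral $\int\phi_0g_\theta$ is bounded below on $K$. So by (6.1) there is an $\epsilon_0\in(0,1)$ such that $r(\theta,g)\le\epsilon_0$ implies, for each coordinate of $H$,
$$\Big|H_\phi(\theta)-\frac{\int\phi g}{\int\phi_0g}\Big|\le C\,r(\theta,g).$$
The fraction does not depend on $\theta$. With (6.2), this proves (3.2) when both distances are at most $\epsilon_0$. Otherwise (3.2) holds because $K$ is bounded; this includes the case $p_{\theta,g}=0$, where $r=1$.

Finally, suppose $\theta_j\to\tau$ in $K$ and $r(\theta_j,g)\to0$. By (6.1) with $\phi_0$, $c(\theta_j,g)$ converges to some $c\in(0,\infty)$. By (6.1) with arbitrary $\phi$, $g=cg_\tau$ almost everywhere. The converse is immediate. □

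### 6.2. Appendix 2: Proof of Theorem 4.1 for exponential families

Assume (b) for the tilting embedding. Integrating along paths in $\Theta$ shows that $\log(p_\theta/p_0)$ lies in the span of $1$ and $T=s_{\theta_0}$. By (E1), the coefficient of $T$ is a smooth injective function of $\theta$ with invertible derivative. After reparametrising and transforming $T$ linearly, we may assume that
$$p_\theta=p_0e^{\theta'T-\psi_0(\theta)},\qquad\theta_0=0,\qquad E_0T=0,\qquad E_0TT'=I.$$

Put $\Delta_n=n^{-1/2}\sum_iT(Y_i)$, so that $|\Delta_n|^2=O(\log\log n)$ almost surely. We have $\psi_0(\theta)=|\theta|^2/2+O(|\theta|^3)$. Integrating over $|\sqrt n\,\theta-\Delta_n|\le1$ gives, almost surely for large $n$,

$$N_n\ge c\,e^{|\Delta_n|^2/2}. \tag{6.3}$$

In this appendix we enlarge the class defining $r$ by the sets $\{T\in A\}$, where $A$ is a box or a half-space. The class is still Vapnik–Chervonenkis, so (2.1) and (2.2) remain valid. With $K=\operatorname{supp}\pi_1$, Lemma 3.2 and $\nu=0$ still give $\Lambda(\delta_K=0)=0$. Put $\kappa_g(\theta)=\log\int e^{\theta'T}gp_0$ for $\theta\in\mathbb R^d$.

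**Lemma 6.1.** *There are constants $\epsilon_0$ and $C$ with the following property. If $r(\theta,g)\le\epsilon\le\epsilon_0$ and $\epsilon>0$, then $\kappa_g$ has a unique minimiser $\theta_g$, and*
$$\kappa_g(\theta)-\kappa_g(\theta_g)\ge\tfrac12(1-C\epsilon^{1/8})|\theta-\theta_g|^2 .$$

*Proof.* Let $q=p_{\theta,g}$ and $\psi(u)=\kappa_g(\theta+u)-\kappa_g(\theta)=\log\int e^{u'T}q$. This function is convex and lower semicontinuous. We have $\min(e^{u'T},2)=\int_0^21\{e^{u'T}>y\}\,dy$ and $E_0(e^{u'T}-2)_+=O(|u|^3)$. So for small $u$,
$$e^{\psi(u)}\ge E_0\min(e^{u'T},2)-2\epsilon\ge1+|u|^2/4-2\epsilon .$$
Thus $\psi>0=\psi(0)$ on the sphere $|u|=3\sqrt\epsilon$. The minimum is therefore attained at a point $u^*$ inside the sphere, and $\psi\le0$ on the segment $[0,u^*]$.

Let $D=\{\max_j|T_j|\le\epsilon^{-1/8}\}$. For $u$ on the segment, the density $q_u=qe^{u'T-\psi(u)}$ is at least $qe^{-C\epsilon^{3/8}}$ on $D$. Each of $1_D$, $T_i1_D$ and $T_iT_j1_D$ is an integral of indicators of boxes against a signed measure of total variation $O(\epsilon^{-1/4})$. Their means under $q$ and $p_0$ thus differ by $O(\epsilon^{3/4})$. Removing $1_D$ changes their means under $p_0$ by $O(\epsilon^{1/8})$. Hence, for every unit vector $a$,
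$$\operatorname{Var}_{q_u}(a'T)\ge e^{-C\epsilon^{3/8}}\inf_b\int_D(a'T-b)^2q\ge1-C\epsilon^{1/8}.$$

Taking $u=0$ shows that $T$ is not confined to a hyperplane under $q$. So $\psi$ is strictly convex where it is finite, and $u^*$ is unique. Inside the segment, the variance in the direction of $u^*$ is the second derivative of $\psi$. Since $u^*$ is a minimum, $\psi(0)-\psi(u^*)\ge(1-C\epsilon^{1/8})|u^*|^2/2$. □

For $\delta_K(g)<\epsilon_0$ let $q_g=gp_0e^{\theta_g'T-\kappa_g(\theta_g)}$. This density depends on neither $\theta$ nor $n$. It is a reverse information projection, a device used in a different way by Grünwald, de Heide and Koolen (2024).

Apply (2.1) and (2.2) with $t=n^{1/4}/2$. By the Borel–Cantelli lemma, the pairs with $r(\theta,g)>n^{-1/4}$ contribute $o(1)$ to $X_n(\pi_1)$ almost surely. For the other pairs put $z=\sqrt n(\theta-\theta_g)$. Lemma 6.1 gives
$$R_n(p_{\theta,g})\le R_n(q_g)\exp\{z'\Delta_n-(1-Cn^{-1/32})|z|^2/2\}.$$
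Since $n^{-1/32}|\Delta_n|^2\to0$, the integral of the exponential over $z$ is eventually at most $Ce^{|\Delta_n|^2/2}$. By (6.3), for every $\rho\in(0,\epsilon_0)$,
$$\limsup_nB_n^{-1}\le C\sup_n\int_{\delta_K\le\rho}R_n(q_g)\,\Lambda(dg)\quad\text{almost surely},$$
where $C$ is non-random and independent of $\rho$. The integral is a nonnegative martingale with mean $\Lambda(\delta_K\le\rho)$. The maximal inequality gives
$$P_0\{\limsup_n B_n^{-1}>\eta\}\le C\Lambda(\delta_K\le\rho)/\eta .$$
The right side tends to zero with $\rho$. □

### 6.3. Appendix 3: The quantile embedding of the Beta family

Condition (N) is standard. Put $\ell(x)=1+|\log\{x(1-x)\}|$ and $\bar F_\theta=\min(F_\theta,1-F_\theta)$. Locally uniformly in $\theta$,
$$x(1-x)p_\theta(x)\asymp\bar F_\theta(x),\qquad|\partial_\theta F_\theta|\le C\ell\bar F_\theta,\qquad|\partial_\theta\log p_\theta|\le C\ell .$$
Hence $|V_\theta(x)|\le C\ell(x)x(1-x)$, and (E1) follows from Section 3.2.

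Under $p_{\theta+t,g_\theta}$, the variable $y=Q_\theta(F_{\theta+t}(x))$ has law $P_0$. The score at $t$ is
$$\partial_t\log p_{\theta+t}(x)+\Big(\log\frac{p_0}{p_\theta}\Big)'(y)\,\frac{\partial_tF_{\theta+t}(x)}{p_\theta(y)}.$$
We have $|(\log(p_0/p_\theta))'(y)|\le C/\{y(1-y)\}$ and $\ell(x)\le C\ell(y)$, so the score is bounded by $C\ell(y)$. By dominated convergence, the information is finite and continuous in $t$. For positive densities that are $C^1$ in the parameter, this implies differentiability in quadratic mean (van der Vaart, 1998, Lemma 7.6). So every $\theta$ is regular.

The space $\mathcal V_{(1,1)}$ is spanned by $x\log x$ and $-(1-x)\log(1-x)$. Since $F_{(2,b)}(x)=1-(1-x)^b(1+bx)$, the space $\mathcal V_{(2,1)}$ contains
$$-\frac{(1-x)\{(1+x)\log(1-x)+x\}}{2x}.$$
If this function belonged to $\mathcal V_{(1,1)}$, its behaviour at $0$ would force the coefficients $0$ and $3/4$. Its behaviour at $1$ would force the second coefficient to be $1$. Hence (b) fails. □
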